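\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\spn}{\operatorname{span}}

\begin{document}

\title{Divergence of time-limited balanced truncation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Time-limited balanced truncation is a model order reduction scheme meant to reproduce the output of a large system, typically a discretized partial differential equation, on an interval $[0,T]$. We show that it is not a convergent method. For the transport equation on the unit interval, with inflow control and the total mass as output, the error of the reduced step responses stays away from zero precisely when $1/2<T<1$. For $1/2<T<2/3$ it grows at least linearly in the reduced order. For stable self-adjoint systems with discrete spectrum and bounded scalar input and output, an $L^2_T$-error bound by a multiple of the sum of the truncated singular values holds for all outputs if and only if the reciprocals of the excited eigenvalues are summable. The method therefore converges for the heat equation on a rod. On the uniformly heated cube $(0,1)^d$ with $d\geq 2$, its error is unbounded in the reduced order for a Baire generic output. For $d\geq3$ this happens for all $T$ simultaneously.
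\end{abstract}

\section{Introduction}

Transport and diffusion processes lead, after discretization in space, to systems that are too large for repeated simulation. Model order reduction replaces them by small ones. A basic requirement on such a scheme is that its error can be made small by raising the reduced order, no matter how fine the discretization is. In other words, the scheme should converge for the underlying partial differential equation.

We examine this requirement for real systems
\begin{equation}\label{sys}
\dot x(t)=Ax(t)+Bu(t),\quad x(0)=0,\quad y(t)=Cx(t)
\end{equation}
with one input and one output. We write $\|y\|_{L^2_t}^2=\int_0^t|y(s)|^2ds$. Time-limited balanced truncation (BT), due to Gawronski and Juang \cite{GJ}, is based on the Gramians
\[
P_T=\int_0^T\e^{As}BB^\top\e^{A^\top s}ds,\qquad Q_T=\int_0^T\e^{A^\top s}C^\top C\e^{As}ds .
\]
A state space transformation $S$ turns both into $\diag(\sigma_{T,1},\sigma_{T,2},\dots)$, where $\sigma_{T,1}\geq\sigma_{T,2}\geq\dots$ are the time-limited singular values. Keeping the first $r$ states gives the reduced order model (ROM) $(A_{11},B_1,C_1)$ with output $y_r$. Large-scale implementations and applications can be found in \cite{Kue,KF}.

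For unrestricted BT, i.e., $T=\infty$, the error is at most twice the sum of the truncated singular values \cite{Enns,Glover}. This extends to infinite-dimensional systems with a trace class Hankel operator and yields convergence \cite{GCP,GO}. Time-limited BT may produce an unstable ROM, which need not matter on a finite interval. There are $\mathcal H_2$-type bounds \cite{RK,DK}, and an $\mathcal H_\infty$-bound for a modified scheme \cite{GA}. For minimal finite-dimensional systems with $A$ Hurwitz, Redmann \cite{Red} proved
\begin{equation}\label{redmann}
\|y-y_r\|_{L^2_T}\leq 2c_T\sum_{i>r}\sigma_{T,i}\,\|u\|_{L^2_T},
\end{equation}
where
\[
c_T=\exp\Big(\tfrac T2\max\big\{\|C\e^{AT}Q_T^{-1/2}\|_2^2,\ \|B^\top\e^{A^\top T}P_T^{-1/2}\|_2^2\big\}\Big).
\]
He found this bound to be rather tight for heat conduction in a rod. However, $c_T$ may grow under mesh refinement, so (\ref{redmann}) does not decide whether the method converges. We are not aware of a published result that does.

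We answer this question in the negative for two standard model equations, on both of which unrestricted BT converges. For the transport equation with the total mass as output, Theorem \ref{thm:transport} determines the horizons $T$ for which time-limited BT fails. For these it fails at \emph{every} large order. For self-adjoint parabolic systems with discrete spectrum, Theorem \ref{thm:muntz} shows that a bound of the form (\ref{redmann}) holds for all outputs exactly when the excited eigenvalues $-\mu$ satisfy $\sum1/\mu<\infty$. This covers the rod. If these eigenvalues are sufficiently dense and not too weakly excited, Theorem \ref{thm:div} shows that the error itself is unbounded for generic outputs. This covers the square and the cube.

The cause is the same in both cases. The Gramians depend on the impulse response on $[0,2T]$, and features arriving shortly before time $2T$ are represented by fast unstable poles. These are harmless only if their residues are extremely small, and truncation does not preserve that. The generic construction in Section \ref{sec:heat} borrows the idea of inserting spurious poles from the divergence theory of Pad\'e approximants \cite{Wallin}.

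\section{Reduced system in terms of the impulse response}

Let $h(t)=C\e^{At}B$, so that $y=h*u$. On $L^2(0,T)$ we use the norm $\|\cdot\|$ and the pairing $\langle f,g\rangle=\int_0^Tfg\,dt$, which is kept bilinear for complex functions. We set $f\otimes g=f\langle g,\cdot\rangle$ and denote the constant function by $\one$.

With $\mathcal Ox=C\e^{A\cdot}x$ and $\mathcal Rf=\int_0^T\e^{As}Bf(s)ds$, we have $Q_T=\mathcal O^*\mathcal O$ and $P_T=\mathcal R\mathcal R^*$. Hence the $\sigma_{T,i}$ are the singular values of the self-adjoint operator $H=\mathcal{OR}$,
\[
(Hf)(t)=\int_0^Th(t+s)f(s)\,ds .
\]
Choose real orthonormal eigenfunctions with $\phi_i=\omega_iH\phi_i$ and $|\omega_i|=1/\sigma_{T,i}$. The balancing transformation is $Sx=(\sigma_{T,i}^{-1/2}\langle\phi_i,\mathcal Ox\rangle)_i$. Since $\mathcal OAx=(\mathcal Ox)'$, $\mathcal OB=h$ and $Cx=(\mathcal Ox)(0)$, we get
\[
A_{11}=\big[\sigma_{T,i}^{-1/2}\langle\phi_i,\phi_j'\rangle\sigma_{T,j}^{1/2}\big],\qquad
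B_1=\big[\sigma_{T,i}^{-1/2}\langle\phi_i,h\rangle\big],\qquad
C_1=\big[\phi_j(0)\sigma_{T,j}^{1/2}\big].
\]
Let $\Pi$ be the orthogonal projection onto $U_r=\spn\{\phi_1,\dots,\phi_r\}$. Then $y_r=h_r*u$, where
\begin{equation}\label{rom}
h_r(t)=\big(\e^{tD_r}\Pi h\big)(0),\qquad D_r:U_r\to U_r,\quad D_rf=\Pi f'.
\end{equation}
This is the time-limited counterpart of the realization in \cite{GCP}. It makes sense whenever $h$ has bounded variation, because $H$ is then compact and maps $L^2$ into $W^{1,2}$. We take (\ref{rom}) as the definition of time-limited BT for partial differential equations. An order $r$ is \emph{admissible} if $\sigma_{T,r}>\sigma_{T,r+1}$. The ROM is then unique, and all limits in $r$ are taken over admissible orders.

The form $\langle f,(Hg)'\rangle$ is symmetric. Together with an integration by parts, this gives
\begin{equation}\label{entries}
(\omega_i+\omega_j)\langle\phi_i,\phi_j'\rangle=\omega_j\big(\phi_i(T)\phi_j(T)-\phi_i(0)\phi_j(0)\big).
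\end{equation}

\begin{lemma}\label{lem:basic}
Let $r$ be admissible.
\begin{enumerate}
\item[(a)] Let $h\in W^{1,1}(0,T')$ with $T'>2T$. Then $r$ remains admissible near $(h,T)$, and $h_r$ depends continuously on $(h,T)\in W^{1,1}(0,T')\times\mathbb R$, uniformly for bounded $t$.
\item[(b)] Let $\lambda$ be a simple real eigenvalue of $D_r$ with real eigenfunction $f$. Then the coefficient of $\e^{\lambda t}$ in $h_r$ has modulus at least $\sigma_{T,r}f(0)^2/\|f\|^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Rescale $(0,T)$ to $(0,1)$. By Young's inequality, $H$ depends continuously on $(h,T)$ as an operator from $L^2$ to $W^{1,2}$. The spectral gap persists and $\Pi$ varies continuously. Applying the perturbed $H\Pi$ to the unperturbed $\phi_1,\dots,\phi_r$ gives a basis of the perturbed $U_r$ that varies continuously in $W^{1,2}$. Now use (\ref{rom}).

(b) $D_r$ is symmetric for the nondegenerate form $[f,g]=\langle H^{-1}f,g\rangle$ on $U_r$. Thus $[f,f]\neq0$, and the spectral projection for $\lambda$ is $f[f,\cdot]/[f,f]$. As $[f,\Pi h]=\langle H^{-1}f,h\rangle=f(0)$, the coefficient equals $f(0)^2/[f,f]$. Finally, $|[f,f]|\leq\|f\|^2/\sigma_{T,r}$.
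\end{proof}

\section{Lower error bound for the transport equation}

We consider
\begin{equation}\label{transport}
\partial_tx+\partial_\xi x=0\ \text{ on }(0,1),\qquad x(t,0)=u(t),\qquad y(t)=\int_0^1x(t,\xi)\,d\xi .
\end{equation}
Here $h$ is the indicator function of $[0,1]$. Until further notice, we fix $1/2<T<1$ and put
\[
a=1-T,\qquad \Delta=T-a=2T-1 .
\]
Constants in $O(\cdot)$ may depend on $T$.

Let $E\subset L^2(0,T)$ consist of the functions that are constant on $[0,a]$. It contains the range of $H$, so we restrict all operators to $E$. Let $\delta$ equal $1/a$ on $[0,a]$ and $0$ elsewhere. Then $\langle\delta,f\rangle=f(0)$ on $E$ and $\|\delta\|^2=1/a$. Define the self-adjoint operator $J$ by $(Jf)(t)=f(1-t)$ on $(a,T)$ and $Jf=0$ on $[0,a]$. From $(Hf)(t)=\int_0^{\min\{T,1-t\}}f(s)ds$ we read off
\begin{gather}
(Hf)'=-Jf,\qquad (Hf)(0)=\langle\one,f\rangle,\qquad (Hf)(T)=af(0),\label{id1}\\
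H\delta=\one,\qquad J\delta=0,\qquad J^2=I-a\,\delta\otimes\delta,\qquad HJ+JH=\one\otimes\one-a^2\delta\otimes\delta.\label{id2}
\end{gather}
The last identity follows by integrating $(Hf\cdot Hg)'$. By (\ref{id1}), $H$ is a bijection from $E$ onto $E\cap W^{1,2}$.

The equation $\phi=\omega H\phi$ means that $\phi\in E$ is continuous, $\phi'(t)=-\omega\phi(1-t)$ on $(a,T)$, and $\phi(T)=a\omega\phi(0)$. So $\phi$ is a multiple of $\cos(\omega(t-\frac12)+\frac\pi4)$ on $[a,T]$, and $\omega\Delta/2+\arctan(a\omega)\in\frac\pi4+\pi\mathbb Z$. Consequently,
\begin{equation}\label{omega}
\omega_j=(-1)^{j-1}\nu_j,\qquad \frac{\nu_j\Delta}2+\arctan(a\nu_j)=\frac{(2j-1)\pi}4,\qquad \nu_j=\frac\pi\Delta\Big(j-\frac32\Big)+O(1/j).
\end{equation}
Every order is admissible. Put $\psi_j=\arctan(a\omega_j)$, $\alpha_j=\phi_j(0)$ and $\beta_j=\phi_j(T)$, with signs chosen such that $\beta_j>0$. Normalization gives
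\begin{equation}\label{beta}
\beta_j^2=\frac{\sin^2\psi_j}{\Delta/2+a\cos^2\psi_j}=\frac2\Delta+O(j^{-2}),\qquad \alpha_j=\frac{\beta_j}{a\omega_j}.
\end{equation}
Since $\phi_j'=-\omega_jJ\phi_j$, equation (\ref{entries}) becomes
\begin{equation}\label{J}
\langle\phi_i,J\phi_j\rangle=\frac{\alpha_i\alpha_j-\beta_i\beta_j}{\omega_i+\omega_j}=a\,\alpha_i\alpha_j\cot(\psi_i+\psi_j).
\end{equation}
We partition vectors and operators according to $E=U_r\oplus U_r^\perp$, e.g., $\delta=\delta_1+\delta_2$ and $H=\diag(H_1,H_2)$. Then
\begin{equation}\label{sizes}
\|H_2\|=O(r^{-1}),\qquad\|\delta_2\|=O(r^{-1/2}),\qquad\|\one_2\|=O(r^{-3/2}).
\end{equation}
The effect of the truncation is governed by a single number, which we compute first.

\begin{lemma}\label{lem:m}
For large $r$, the block $J_{22}$ is invertible with $\|J_{22}^{-1}\|=O(\log r)$. The number $m_r=\langle\delta_2,J_{22}^{-1}\delta_2\rangle$ satisfies $r|m_r|\to\Delta/(\pi a^2)$.
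\end{lemma}

\begin{proof}
By (\ref{omega}), $\omega_j=\frac{2\pi}\Delta(l_j-\frac14)+O(1/j)$ with $(l_2,l_3,l_4,\dots)=(0,1,-1,2,-2,\dots)$. Let $d_{ij}=l_i+l_j-\frac12$. For $i,j>r$, equations (\ref{beta}) and (\ref{J}) give
\[
\langle\phi_i,J\phi_j\rangle=-\frac1{\pi d_{ij}}+O\Big(\frac1{r\,d_{ij}^2}\Big)+O\Big(\frac{i^{-2}+j^{-2}}{|d_{ij}|}\Big).
\]
The first error matrix has row and column sums $O(1/r)$, and the second has Frobenius norm $O(r^{-3/2})$. Lemma \ref{lem:cauchy} now yields the bound on $J_{22}^{-1}$. By (\ref{sizes}), $m_r\to0$.

Let $f=J_{22}^{-1}\delta_2$ and $g=\delta-Jf$. Then $g\in U_r$. By (\ref{id2}), $\langle\delta,g\rangle=1/a$ and $Jg=-f+am_r\delta$. Hence $g\neq0$ lies in the kernel of $J_{11}+za\,\delta_1\otimes\delta_1$ for $z=-am_r$. By (\ref{J}), this $z$ is a zero of
\[
q(z)=\det\big[\cot(\psi_i+\psi_j)+z\big]_{i,j\leq r}.
\]
The function $q$ is affine. As $\cot\psi\pm\ii=\e^{\pm\ii\psi}/\sin\psi$, we have $q(\pm\ii)=q_0\e^{\pm2\ii\Psi_r}$ with $\Psi_r=\psi_1+\dots+\psi_r$ and $q_0=\det[1/\sin(\psi_i+\psi_j)]$. Here $q_0\neq0$, since it is a nonzero multiple of the Cauchy determinant $\det[1/(\omega_i+\omega_j)]$. Therefore $q(z)=q_0(\cos2\Psi_r+z\sin2\Psi_r)$, and
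\[
am_r=\cot2\Psi_r .
\]
Let $\epsilon_j=\frac\pi2-|\psi_j|=\frac{\Delta}{\pi a(j-3/2)}+O(j^{-3})$. Modulo $\pi$, the angle $2\Psi_r$ equals $2\sum_{j\leq r}(-1)^j\epsilon_j$. This series converges, and its sum is $\pi/2$ modulo $\pi$ because $m_r\to0$. Thus
\[
am_r=\tan\Big(2\sum_{j>r}(-1)^j\epsilon_j\Big)=\frac{(-1)^{r+1}\Delta}{\pi ar}+O(r^{-2}).\qedhere
\]
\end{proof}

Let $G_r$ be the transfer function of the ROM, and put
\[
\zeta(s)=\frac{(1+as)^2\e^{s\Delta}}s,\qquad x_r=\frac{\log r}\Delta .
\]
For $\re s\geq x_r$ we have $|\zeta(s)|\geq a^2x_rr$. So $|m_r\zeta(s)|\to\infty$ uniformly on these half-planes.

\begin{lemma}\label{lem:G}
For large $r$, the set $\{\re s\geq x_r,\ |s|\leq2r^{2/3}\}$ contains no eigenvalue of $D_r$. Uniformly on this set,
\[
G_r(s)=\frac1s-\frac1{s^2}\bigg(\frac{m_r}{1+m_r\zeta(s)}+O\Big(\frac{|s|\log^2r}{r^2}\Big)\bigg).
\]
\end{lemma}

\begin{proof}
Let $L=J+sH$. By (\ref{id1}), $Lf=g$ means that $v=Hf\in E\cap W^{1,2}$ solves $sv-v'=g$. This fixes $v=g(0)/s$ on $[0,a]$ and then determines $v$ on $[a,T]$. So $R=L^{-1}$ exists. For $g=\delta$ we get $v(T)=\e^{s\Delta}/(as)$. Hence
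\[
\langle\delta,R\delta\rangle=\frac{\e^{s\Delta}}{a^2s},\qquad R\one=\frac\delta s,
\]
where the second identity follows from (\ref{id2}). Put $M=I+s^2H^2$ and $\kappa=a(1+as)$. By (\ref{id2}),
\[
L^2=M+s\,\one\otimes\one-\kappa\,\delta\otimes\delta .
\]
Multiplying by $R$ from the left gives $RM=L-\delta\otimes\one+\kappa(R\delta)\otimes\delta$. Applying the same identity to $R\delta$ gives $MR\delta=(s-1/a)\one+\kappa\langle\delta,R\delta\rangle\delta$. Together,
\[
MRM=ML-(M\delta)\otimes\one+(a^2s^2-1)\,\one\otimes\delta+\zeta(s)\,\delta\otimes\delta .
\]
The operator $M$ is block diagonal, and $M_2=I+O(|s|^2/r^2)$. By (\ref{sizes}), the lower right block reads
\[
M_2R_{22}M_2=N+\zeta(s)\,\delta_2\otimes\delta_2,\qquad N=J_{22}+O(|s|/r).
\]
Let $\eta=|s|r^{-1}\log^2r=o(1)$. By Lemma \ref{lem:m}, $N^{-1}=J_{22}^{-1}+O(\eta)$, and
\[
n_{ij}:=\langle M_2^i\delta_2,N^{-1}M_2^j\delta_2\rangle=m_r(1+O(\eta)),\qquad i,j\in\{0,1\}.
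\]
Since $1/\zeta=o(m_r)$, the Sherman--Morrison formula shows that $R_{22}$ is invertible and
\begin{equation}\label{SM}
\langle\delta_2,R_{22}^{-1}\delta_2\rangle=n_{11}-\frac{n_{10}n_{01}}{1/\zeta+n_{00}}=\frac{m_r}{1+m_r\zeta}+O(\eta/r).
\end{equation}
By the Schur complement formula, $L_{11}$ is invertible too, with
\[
\diag(L_{11}^{-1},0)=R-R\diag(0,R_{22}^{-1})R .
\]
As $D_r=-J_{11}H_1^{-1}$, we have $(s-D_r)^{-1}=H_1L_{11}^{-1}$. Moreover, $h=\one$ on $[0,T]$. Thus
\[
G_r(s)=\langle\one_1,L_{11}^{-1}\one_1\rangle=\frac1s-\frac1{s^2}\langle\delta_2,R_{22}^{-1}\delta_2\rangle,
\]
and (\ref{SM}) finishes the proof.
\end{proof}

We now return to the time domain and state the first main result. The poles about which Lemma \ref{lem:G} says nothing will be removed by a causal filter.

\begin{theorem}\label{thm:transport}
Apply time-limited BT with horizon $T$ to (\ref{transport}).
\begin{enumerate}
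\item[(a)] If $T\leq1/2$, then $H$ has rank one and $y_1=y$ on $[0,T]$.
\item[(b)] If $1/2<T<1$ and $u\equiv1$, then
\[
\liminf_{r\to\infty}\,r^{1-k}\,\|y-y_r\|_{L^2_T}>0\qquad\text{for every integer }1\leq k<\frac T{2T-1}.
\]
In particular, no subsequence of $(y_r)$ converges to $y$. If $T<2/3$, the error tends to infinity.
\item[(c)] If $T\geq1$, the method coincides with unrestricted BT, and $h_r\to h$ in $L^2(0,\infty)$. Hence $\|y-y_r\|_{L^2_T}\to0$ uniformly for $\|u\|_{L^2_T}\leq1$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Here $H=\one\otimes\one$, so $D_1=0$ and $h_1\equiv1$.

(b) On $[0,T]$ we have $y(t)=t$. For $f\in U_r$,
\[
\re\langle D_rf,\bar f\rangle=\tfrac12\big(|f(T)|^2-|f(0)|^2\big)\geq-\|f\|^2/(2a).
\]
Therefore $G_r=O(1)$ on the line $\re s=-1/a$. Let $\lambda_1,\dots,\lambda_r$ be the eigenvalues of $D_r$ and $z_i=\lambda_i+1/a$. Then $\re z_i>0$, and $\sum\re z_i=O(r)$ because $\operatorname{tr}D_r\leq\frac12\sum_{j\leq r}\beta_j^2$. With $w=s+1/a$, define
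\[
b_i(s)=\frac{\bar z_i}{z_i}\cdot\frac{z_i-w}{\bar z_i+w}.
\]
For $\re w\geq0$, these Blaschke factors satisfy
\begin{equation}\label{blaschke}
|b_i|\leq1,\qquad 1-b_i=\frac{2w\re z_i}{z_i(\bar z_i+w)},\qquad|b_i|^{-2}=1+\frac{4\re w\re z_i}{|s-\lambda_i|^2}.
\end{equation}
Let $\Theta$ be the product of the $b_i$ with $|\lambda_i|>r^{2/3}$, and let $\tilde\Theta$ be the product of the others. Let $v$ be the function on $[0,\infty)$ with Laplace transform
\[
V(s)=\Theta(s)\,\frac{G_r(s)-1/s}s .
\]
It arises from $y_r(t)-t$ through a causal filter of gain at most one. Hence $\|v\|_{L^2_T}\leq\|y-y_r\|_{L^2_T}$. By Lemma \ref{lem:G}, $V$ has no poles in $\re s\geq x_r$.

We claim that, on the whole line $\re s=x_r$,
\begin{equation}\label{V}
V(s)=-\frac{m_r}{s^3(1+m_r\zeta(s))}+O\big(r^{-4/3}|s|^3\big).
\end{equation}
For $|s|\leq r^{1/2}$, (\ref{blaschke}) gives $|1-\Theta|=O(|s|r^{-1/3})$, and the claim follows from Lemma \ref{lem:G}. For $|s|\geq r^{1/2}$ it suffices to show that $\Theta G_r=O(1)$. If $|s|\leq2r^{2/3}$, this is again Lemma \ref{lem:G}. If $|s|\geq2r^{2/3}$, then $|\tilde\Theta|^{-2}\leq\exp(O(x_rr^{-1/3}))$ by (\ref{blaschke}), while $\Theta\tilde\Theta G_r=O(1)$ on $\re s\geq-1/a$ by the maximum principle. This proves (\ref{V}).

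Let $g_l$ have Laplace transform $s^{l-3}(1+as)^{-2l}$, with $g_l=0$ on the negative axis. Then $g_l(t)>0$ for small $t>0$. Since $k\Delta<T$, we can fix a smooth $\chi$ with compact support in $(k\Delta,\min\{T,(k+\frac14)\Delta\})$ such that $\int\chi(t)g_k(t-k\Delta)dt\neq0$. On $\re s=x_r$, integration by parts gives
\[
X(s):=\int\e^{st}\chi(t)\,dt=O\big(r^{k+1/4}|s|^{-5}\big).
\]
The main term in (\ref{V}) is the uniformly convergent series $\sum_{l\geq1}(-1)^lm_r^{1-l}s^{-3}\zeta^{-l}$. Laplace inversion yields
\[
\int v\chi\,dt=\frac1{2\pi\ii}\int_{\re s=x_r}VX\,ds=\sum_{l=1}^k(-1)^lm_r^{1-l}\int\chi(t)g_l(t-l\Delta)\,dt+O\big(r^{k-13/12}\big),
\]
where the terms with $l>k$ vanish because of the support of $\chi$. By Lemma \ref{lem:m}, the term $l=k$ is of exact order $r^{k-1}$ and dominates the rest. The Cauchy--Schwarz inequality gives the assertion.

(c) Now $\phi_j(t)=\sqrt2\cos((j-\frac12)\pi t)$ on $[0,1]$ and $\phi_j=0$ beyond, independently of $T$. For $f\in U_r$ we have $\langle D_rf,f\rangle=-f(0)^2/2$. Thus $\frac d{dt}\|\e^{tD_r}\Pi h\|^2=-h_r(t)^2$, and $\|h_r\|_{L^2(0,\infty)}\leq\|h\|$.

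Fix $s>0$ and let $f(t)=(1-\e^{s(t-1)})h(t)/s$. Then $sf-f'=h$, and $f(0)$ is the Laplace transform of $h$ at $s$. Since $f(1)=0$, we have $\Pi f\to f$ in $W^{1,2}$. The function $g=\Pi f-(s-D_r)^{-1}\Pi h$ satisfies
\[
s\|g\|^2+\tfrac12g(0)^2=\langle(s-D_r)g,g\rangle=\langle(f-\Pi f)',g\rangle=o(1)\|g\| .
\]
So $g(0)\to0$, i.e., $G_r(s)\to f(0)$. It follows that $h_r\to h$ weakly in $L^2(0,\infty)$, and the norm bound makes the convergence strong.
\end{proof}

\begin{remark}
The failure is inherited by discretizations. The upwind scheme $\dot x_i=n(x_{i-1}-x_i)$, $x_0=u$, $y=\frac1n\sum_{i=1}^nx_i$ is asymptotically stable. Its impulse response $\e^{-nt}\sum_{j<n}(nt)^j/j!$ tends to $h$ in $L^2(0,2T)$. The $\nu_j$ are distinct, so the first $r$ eigenfunctions converge uniformly as $n\to\infty$. By (\ref{entries}), the ROM of order $r$ converges as well. Hence, for each large $r$, the lower bound in (b) holds on all sufficiently fine grids.
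\end{remark}

\section{Error bounds and divergence for parabolic equations}\label{sec:heat}

The singular values in (\ref{omega}) are not summable, so one might blame the failure on a lack of smoothing. We therefore turn to parabolic systems.

Let $A$ be self-adjoint and negative definite with compact resolvent on a real Hilbert space $\mathcal X$. Let $Bu=bu$ and $Cx=\langle c,x\rangle_{\mathcal X}$ with $b,c\in\mathcal X$. Denote by $b_\mu$ the projection of $b$ onto $\ker(A+\mu)$, and put $\Lambda=\{\mu:b_\mu\neq0\}$. Then
\[
h(t)=\sum_{\mu\in\Lambda}\langle c,b_\mu\rangle_{\mathcal X}\,\e^{-\mu t},\qquad\sum_{\mu\in\Lambda}|\langle c,b_\mu\rangle_{\mathcal X}|\leq\|b\|_{\mathcal X}\|c\|_{\mathcal X}.
\]
Hence $h\in W^{1,1}(0,\infty)$ depends continuously on $c$. After rescaling, $H$ depends continuously on $(c,T)$ in the trace norm. The unrestricted Hankel operator is of trace class too, so unrestricted BT converges \cite{GCP,GO}. We fix $A$ and $b$, and call a property \emph{generic} if it holds for all $c$ in a dense $G_\delta$ subset of $\mathcal X$.

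We begin with a perturbation that ruins the ROM of one order. It mimics a fast growing exponential on top of a small constant.

\begin{lemma}\label{lem:spike}
Let $h_0=\sum_{i=1}^{r-1}a_i\e^{-\mu_it}$ with $r\geq2$, real $a_i\neq0$ and distinct $\mu_i>0$. Let $0<t_0\leq T_0\leq T_1$. For all sufficiently large $\lambda$ the following holds. Suppose that
\begin{equation}\label{param}
\max\{15\log\lambda,\ 3\lambda(T_1-T_0)\}\leq p\leq\lambda t_0/6,\qquad0<\varepsilon\leq\e^{-2p},
\end{equation}
and that $g$ is a real function with
\begin{equation}\label{approx}
\big\|g-\e^{\lambda(\cdot-2T_1)}-\e^{-p}\big\|_{C^1[0,2T_1]}\leq\e^{-2p}.
\end{equation}
Then, for $h=h_0+\varepsilon g$, $u\equiv1$ and every $T\in[T_0,T_1]$, the order $r$ is admissible and
\[
\sum_{i>r}\sigma_{T,i}\leq\varepsilon,\qquad\|y-y_r\|_{L^2_{t_0}}\geq\varepsilon\,\e^{\lambda t_0/2}.
\]
\end{lemma}

\begin{proof}
All estimates refer to $\lambda\to\infty$ and are uniform in $T,p,\varepsilon,g$. Put
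\[
v(t)=\sqrt{2\lambda}\,\e^{\lambda(t-T)},\qquad\sigma=\frac\varepsilon{2\lambda}\e^{-2\lambda(T_1-T)},\qquad\theta=\frac{\varepsilon\e^{-p}}\sigma,\qquad\iota=\lambda^{-3}\theta .
\]
By (\ref{param}), $\e^{-p}\leq\theta\leq\lambda^{-3}$, and each of $\sigma$, $\theta\e^{-p}$ and $\e^{-\lambda T}$ is at most $\iota$. We have
\[
H=H_0+\sigma K,\qquad K=v\otimes v+\theta\,\one\otimes\one+K_0,
\]
where $H_0$ belongs to $h_0$, and $K_0$ belongs to a function of $C^1$-norm at most $\iota$.

Let $\Pi_0$ be the orthogonal projection onto $E_0=\spn\{\e^{-\mu_it}\}$. The operator $H_0$ is invertible on $E_0$ and vanishes on $E_0^\perp$. For $f\in E_0+\mathbb R\one$,
\begin{equation}\label{laplace}
\langle f,v\rangle=\sqrt{2/\lambda}\,\big(f(T)+O(\|f\|/\lambda)\big).
\end{equation}
In particular, $\|\Pi_0v\|=O(\lambda^{-1/2})$, while $\|v\|\to1$.

A nontrivial combination of $n$ real exponentials has at most $n-1$ real zeros. Thus $E_0$ is a Chebyshev space, and $\chi=\Pi_0^\perp\one$, being orthogonal to it, has at least $r-1$ zeros in $(0,T)$. As a combination of $r$ exponentials, $\chi$ has no further zeros. So $|\chi(0)|$ and $|\chi(T)|$ are bounded away from zero for $T\in[T_0,T_1]$.

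\emph{Step 1: the singular values.} Since $\|K\|\leq2$, we have $\sigma_{T,r-1}\gtrsim1$ and $\sigma_{T,r}\leq2\sigma$. Let $f\in E_0+\mathbb Rv$ be a unit vector. If $\|\Pi_0f\|\geq1/2$, then $\|Hf\|\gtrsim1$. Otherwise $|\langle v,f\rangle|\geq\sqrt3/2-o(1)$, and $\|\Pi_0^\perp Hf\|\geq\sigma/2$. Hence $\sigma_{T,r}\geq\sigma/2$.

Writing $K_0f=(K_0f)(0)+\int_0^\cdot(K_0f)'$ exhibits $K_0$ as a rank one operator plus a product of two Hilbert--Schmidt operators. So its trace norm is $O(\iota)$. As $H_0+\sigma v\otimes v$ has rank $r$, we get $\sum_{i>r}\sigma_{T,i}=O(\sigma\theta)$. This proves admissibility and the first inequality.

\emph{Step 2: the space $U_r$.} The norm of $K$ from $L^2$ to $W^{1,2}$ is $O(\lambda)$. For $i<r$, the equation $\phi_i=\omega_i(H_0+\sigma K)\phi_i$ shows that $\phi_i$ is within $O(\lambda\iota)$ of $E_0$ in $W^{1,2}$. For $i=r$ it gives $\Pi_0\phi_r=O(\sigma)$ and $\Pi_0^\perp\phi_r=\omega_r\sigma\,\Pi_0^\perp K\phi_r$. Therefore
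\[
\phi_r=\omega_r\sigma\,\Pi_0^\perp\big(\langle v,\phi_r\rangle v+\theta\langle\one,\phi_r\rangle\one\big)+O(\iota)\quad\text{in }W^{1,2}.
\]
In particular, $\phi_r=\kappa\Pi_0^\perp v+O(\theta)$ with $\kappa=\omega_r\sigma\langle v,\phi_r\rangle$, so $|\kappa|\to1$. Inserting this and (\ref{laplace}), we find $\phi_r=\kappa\Pi_0^\perp w+O(\iota)$, where
\[
w=v+\theta'\one,\qquad\theta'=\theta\,\frac{\langle\one,\phi_r\rangle}{\langle v,\phi_r\rangle}=\theta\sqrt{2/\lambda}\,\big(\chi(T)+o(1)\big).
\]
Hence every unit vector of $U'=E_0+\mathbb Rw$ is within $O(\lambda\iota)$ of $U_r$ in $W^{1,2}$.

\emph{Step 3: the poles.} Let $\Pi'$ project orthogonally onto $U'$. Then $\Pi'\one=\gamma w+z$ with $\gamma=O(\lambda^{-1/2})$ and $z=\Pi_0\one+O(1/\lambda)\in E_0$. Since $w'=\lambda w-\lambda\theta'\one$,
\[
\Pi'w'=\lambda'w-\lambda\theta'z,\qquad\lambda'=\lambda(1-\gamma\theta')=\lambda+o(1).
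\]
The space $E_0$ is invariant under $\partial=d/dt$. So the eigenfunctions of $\Pi'\partial$ on $U'$ are the $\e^{-\mu_it}$ and
\[
f=w-\lambda\theta'(\lambda'-\partial|_{E_0})^{-1}z,
\]
the latter with eigenvalue $\lambda'$. We have $\|f\|\to1$ and, because $v(0)=o(\theta')$,
\[
f(0)=\theta'\big(\chi(0)+o(1)\big).
\]
These $r$ functions form a uniformly well-conditioned basis of $U'$. Their $W^{1,2}$-norms are $O(\lambda)$ and their values at $0$ are bounded. In the nearby basis of $U_r$ provided by Step 2, $D_r$ has the real matrix
\[
\diag(-\mu_1,\dots,-\mu_{r-1},\lambda')+O(\lambda^2\iota).
\]
The diagonal entries are uniformly separated, so eigenvalues and eigenvectors move by $O(\lambda^2\iota)=o(\theta')$. Thus $D_r$ has $r-1$ bounded eigenvalues and a simple real eigenvalue $\hat\lambda=\lambda+o(1)$. Its normalized eigenfunction $\hat f$ satisfies $|\hat f(0)|\gtrsim\theta\lambda^{-1/2}$. By Lemma \ref{lem:basic}(b), the coefficient $\rho$ of $\e^{\hat\lambda t}$ in $h_r$ obeys
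\[
|\rho|\gtrsim\sigma\theta^2/\lambda\geq\varepsilon\e^{-2p}/\lambda\geq\varepsilon\e^{-\lambda t_0/3}/\lambda .
\]

\emph{Step 4: the output.} On $[0,t_0]$ we have $y_r-y=\rho\hat\lambda^{-1}\e^{\hat\lambda t}+q+O(\varepsilon)$. Here $q$ solves a monic linear differential equation of order $2r-1$ with bounded constant coefficients. By compactness, all such solutions satisfy $\sup_{[0,t_0]}|q|\lesssim\|q\|_{L^2_{t_0}}$. So the angle between $q$ and $\e^{\hat\lambda t}$ in $L^2(0,t_0)$ tends to $\pi/2$, and
\[
\|y-y_r\|_{L^2_{t_0}}+O(\varepsilon)\gtrsim|\rho|\lambda^{-3/2}\e^{\lambda t_0}\gtrsim\varepsilon\lambda^{-5/2}\e^{2\lambda t_0/3}.
\]
This gives the second inequality.
\end{proof}

Lemma \ref{lem:approx} in the appendix builds functions $g$ with (\ref{approx}) from decaying exponentials. With it, we can decide when the truncated singular values control the error.

\begin{theorem}\label{thm:muntz}
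Let $A$, $b$ and $\Lambda$ be as above.
\begin{enumerate}
\item[(a)] If $\sum_{\mu\in\Lambda}1/\mu<\infty$, then for every $T>0$ there is $K_T<\infty$, depending only on $\Lambda$ and $T$, such that
\begin{equation}\label{bound}
\|y-y_r\|_{L^2_T}\leq K_T\sum_{i>r}\sigma_{T,i}\,\|u\|_{L^2_T}
\end{equation}
for all $c$, all $u$ and all admissible $r$. In particular, time-limited BT converges.
\item[(b)] If $\sum_{\mu\in\Lambda}1/\mu=\infty$, then for generic $c$ there are no $T>0$ and $K_T<\infty$ such that (\ref{bound}) holds for $u\equiv1$ and all admissible $r$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) We use the Remez inequality of Borwein and Erd\'elyi \cite{BE}. It states that if $\sum1/\mu<\infty$ and $s>0$, then there is $K=K(\Lambda,s)$ with $\sup_{[0,\rho]}|q|\leq K\sup_M|q|$ for all $q\in\spn\{x^\mu:\mu\in\Lambda\}$, all $\rho\in(0,1)$ and all $M\subset[\rho,1]$ of measure at least $s$.

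For $f\in\spn\{\e^{-\mu t}:\mu\in\Lambda\}$, the set of $t\in[0,T]$ with $f(t)^2\leq2\|f\|^2/T$ has measure at least $T/2$. Taking $x=\e^{-t}$, $\rho=\e^{-T}$ and $s=T\e^{-T}/2$, we obtain $f(T)^2\leq2K^2\|f\|^2/T$.

Suppose that $h$ is a finite sum, and take a minimal realization. Each of the two squared norms in the definition of $c_T$ is a supremum of $f(T)^2/\|f\|^2$ over such functions $f$. Hence (\ref{redmann}) gives (\ref{bound}) with $K_T=2\e^{K^2}$. The general case follows by approximation, using Lemma \ref{lem:basic}(a) and continuity in the trace norm.

(b) Let $I=[T_0,T_1]$, $0<t_0\leq\min\{1,T_0\}$ and $n\in\mathbb N$. Let $\mathcal U(I,t_0,n)$ be the set of $c$ for which some $r\geq n$ is admissible and satisfies
\begin{equation}\label{open}
\|y-y_r\|_{L^2_{t_0}}>n\sum_{i>r}\sigma_{T,i}
\end{equation}
for all $T\in I$. This set is open by Lemma \ref{lem:basic}(a) and the compactness of $I$.

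We show that it is dense if $T_1-T_0\leq t_0/18$. The vectors $c_0$ whose impulse response $h_0$ is a finite sum with at least $n$ terms are dense. Given such a $c_0$, take a large integer $\lambda$ and $p=\lambda t_0/6$. As $\sum1/\mu=\infty$, Lemma \ref{lem:approx} applies to $F=\Lambda\cap(0,Y]$ for large $Y$. It provides $g=\sum_Fg_\mu\e^{-\mu t}$ with (\ref{approx}). Put
\[
c_g=\sum_{\mu\in F}g_\mu\,b_\mu/\|b_\mu\|_{\mathcal X}^2 .
\]
Then $c_0+\varepsilon c_g$ has impulse response $h_0+\varepsilon g$. By Lemma \ref{lem:spike}, it lies in $\mathcal U(I,t_0,n)$ for all small $\varepsilon>0$. Finally, cover $(0,\infty)$ by countably many such intervals $I$, each with its own $t_0$, and apply Baire's theorem.
\end{proof}

In this proof, $\varepsilon$ may be so small that the error is large only in comparison with the singular values. If there are enough eigenvalues, we can keep $\varepsilon$ much larger than $\e^{-\lambda t_0/2}$.

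\begin{theorem}\label{thm:div}
Suppose that there are $\Lambda'\subset\Lambda$ and $\gamma,\kappa>0$ such that distinct points of $\Lambda'$ are at least $\gamma$ apart and $\|b_\mu\|_{\mathcal X}\geq\e^{-\kappa\mu}$ on $\Lambda'$. Let $N(x)$ be the number of points of $\Lambda'$ in $(0,x]$. For $u\equiv1$, consider the property
\begin{equation}\label{div}
\limsup_{r\to\infty}\|y-y_r\|_{L^2_t}=\infty\qquad\text{for every }t\in(0,T].
\end{equation}
\begin{enumerate}
\item[(a)] If $N(x)\log x/x\to\infty$, then for each fixed $T>0$, (\ref{div}) holds for generic $c$.
\item[(b)] If $\liminf_{x\to\infty}N(x)/x>0$, then for generic $c$, (\ref{div}) holds for all $T>0$ simultaneously.
\end{enumerate}
\end{theorem}

\begin{proof}
Define the open sets $\mathcal V(I,t_0,n)$ like $\mathcal U(I,t_0,n)$, with the right-hand side of (\ref{open}) replaced by $n$. We repeat the density argument with $F=\Lambda'\cap(0,Y]$, where $Y\geq\ell=\lceil\sqrt{6\lambda p}\,\rceil$. Since
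\[
\sum_{\mu\in F}\frac1{2\ell+\mu}\geq\int_0^Y\frac{N(x)}{(2\ell+x)^2}\,dx\geq\frac19\int_\ell^Y\frac{N(x)}{x^2}\,dx,
\]
Lemma \ref{lem:approx} applies for large $\lambda$ if
\begin{equation}\label{cond1}
\int_\ell^Y\frac{N(x)}{x^2}\,dx\geq9(4T_1+8).
\end{equation}
It gives $\|c_g\|_{\mathcal X}\leq\e^{KY}$ with $K=\kappa+2+4/\gamma$. Choose $\varepsilon=\e^{-(K+2)Y}$. Then $\varepsilon\leq\e^{-2p}$, and $\varepsilon c_g\to0$ as $\lambda\to\infty$. By Lemma \ref{lem:spike}, the error for $c_0+\varepsilon c_g$ is at least $\e^{\lambda t_0/4}$, provided that
\begin{equation}\label{cond2}
(K+2)Y\leq\lambda t_0/4 .
\end{equation}
So $\mathcal V(I,t_0,n)$ is dense for every $n$ if (\ref{param}), (\ref{cond1}) and (\ref{cond2}) can be met for all large $\lambda$.

(a) Take $I=\{T\}$, $p=15\log\lambda$ and $Y=\ell^{3/2}$. The integral in (\ref{cond1}) tends to infinity, and $Y=o(\lambda)$. Now apply Baire's theorem, with $t_0$ running through a null sequence.

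(b) Fix $t_0\leq1\leq\bar T$. There is $K'\geq1$ such that $Y=K'\ell$ satisfies (\ref{cond1}) for all large $\ell$ and all $T_1\leq\bar T$. Choose $0<\eta\leq t_0/6$ with $(K+2)K'\sqrt{6\eta}<t_0/4$, and put $p=\eta\lambda$. Then all conditions hold for large $\lambda$ and every $I\subset[t_0,\bar T]$ of length at most $\eta/3$. Finitely many such intervals cover $[t_0,\bar T]$. Let $1/t_0$ and $\bar T$ run through the positive integers and apply Baire's theorem.
\end{proof}

\begin{corollary}
Consider the heat equation on $(0,1)^d$ with zero boundary values,
\[
\partial_tx=\sum_{i=1}^d\partial_{\xi_i}^2x+u(t),\qquad y(t)=\int_{(0,1)^d}c(\xi)x(t,\xi)\,d\xi,\qquad c\in L^2((0,1)^d).
\]
If $d=1$, then (\ref{bound}) holds for every $T$ and $c$. If $d=2$, then for each $T$ the divergence (\ref{div}) occurs for generic $c$. If $d\geq3$, then for generic $c$ it occurs for every $T$.
\end{corollary}

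\begin{proof}
The sine expansion of $b\equiv1$ shows that $\Lambda=\{\pi^2(k_1^2+\dots+k_d^2):k_i\text{ odd}\}$ and $\|b_\mu\|_{\mathcal X}\gtrsim\mu^{-d/2}$. For $d=1$, Theorem \ref{thm:muntz}(a) applies. Otherwise take $\Lambda'=\Lambda$ in Theorem \ref{thm:div}.

For $d=2$, $\Lambda$ consists of the numbers $2\pi^2m$, where $m$ is an odd sum of two squares. By Landau's theorem, the number $S(x)$ of sums of two squares up to $x$ is asymptotic to a positive multiple of $x/\sqrt{\log x}$. The odd ones number $S(x)-S(x/2)$, so $N(x)\gtrsim x/\sqrt{\log x}$. For $d\geq3$, every $8m+3$ with $m\geq0$ is a sum of three odd squares by Gauss's theorem, so $\Lambda=\{\pi^2(8m+d):m\geq0\}$. See \cite{Gross} for both facts.
\end{proof}

\begin{remark}
Smooth output weights do not help. For $s>0$, the pairs $(b,\e^{sA}c)$ and $(\e^{sA}b,c)$ have the same impulse response, and $\e^{sA}b$ still satisfies the assumptions of Theorem \ref{thm:div}. So divergence is generic among the analytic weights $\e^{sA}c$ as well.
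\end{remark}

\section{Conclusions}

Restricting the Gramians to a finite time interval can destroy the convergence of balanced truncation on that very interval. For the transport equation (\ref{transport}), we found all horizons for which this happens, and no choice of large reduced orders repairs it. For self-adjoint parabolic systems, the truncated singular values bound the error for all outputs exactly when $\sum1/\mu<\infty$, in which case the constant in (\ref{redmann}) stays bounded under modal refinement. For the uniformly heated cube, this means one space dimension.

The parabolic divergence results are statements about Baire category and about subsequences of orders. They do not say how often the failure occurs for a given or a randomly drawn output. It also remains open whether the error tends to zero when $\sum1/\mu$ diverges too slowly for Theorem \ref{thm:div} to apply.

\appendix
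\section{Two auxiliary lemmas}

The first lemma concerns a classical Cauchy--Toeplitz matrix, cf.\ \cite{Tyr}. We include a proof.

\begin{lemma}\label{lem:cauchy}
Let $I$ consist of the first $n\geq2$ terms of $0,1,-1,2,-2,\dots$, and let $W=[1/(\pi(l+l'-\frac12))]_{l,l'\in\mathbb Z}$. The principal submatrix of $W$ indexed by $\mathbb Z\setminus I$ has an inverse of norm $O(\log n)$.
\end{lemma}

\begin{proof}
The numbers $1/(\pi(k-\frac12))$ are the Fourier coefficients of $\ii\e^{\ii\vartheta/2}$ on $(0,2\pi)$. So $W$ is self-adjoint and unitary. In block form, $W_{11}^2+W_{12}W_{21}$ and $W_{22}^2+W_{21}W_{12}$ are identities. Hence both diagonal blocks have the same smallest singular value, and it suffices to treat the block indexed by $I$.

Up to a sign, a transposition and a reversal of the columns, this block is $\pi^{-1}[1/(i-j+\frac12)]_{i,j=1}^n$. By Cauchy's formula, the entries of its inverse have the moduli $\pi A_iA_{n+1-j}/|i-j+\frac12|$, where
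\[
A_i=\frac12\prod_{l=1}^{i-1}\Big(1+\frac1{2l}\Big)\prod_{l=1}^{n-i}\Big(1-\frac1{2l}\Big)\lesssim\sqrt{\frac i{n+1-i}} .
\]
For $i\leq j$ they are $O(1/(1+j-i))$. For $d=i-j>0$ and $i'=n+1-i$ they are of order at most
\[
\frac1d\sqrt{\Big(1+\frac dj\Big)\Big(1+\frac d{i'}\Big)}\leq\frac1d+\frac1{\sqrt{dj}}+\frac1{\sqrt{di'}}+\frac1{\sqrt{ji'}} .
\]
The matrix $[1/(1+|i-j|)]$ has row and column sums $O(\log n)$. Each of the last three terms has Frobenius norm $O(\log n)$.
\end{proof}

The second lemma combines the approximation of monomials by polynomials of low degree \cite{NR}, in the probabilistic form of \cite{SV}, with the construction in von Golitschek's proof of M\"untz's theorem \cite{vG}.

\begin{lemma}\label{lem:approx}
Let $\lambda\geq2$ be an integer, $15\log\lambda\leq p\leq\lambda$ and $\ell=\lceil\sqrt{6\lambda p}\,\rceil$. Let $F\subset(0,Y]$ be finite with $\min F\leq\ell$ and $\sum_{\mu\in F}(2\ell+\mu)^{-1}\geq4T_1+8$. Then there is a real $g=\sum_{\mu\in F}g_\mu\e^{-\mu t}$ satisfying (\ref{approx}). If the points of $F$ are at least $\gamma$ apart, then moreover $\sum|g_\mu|\leq4^\ell\e^{2(\ell+Y)/\gamma}$.
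\end{lemma}

\begin{proof}
Let $Z$ be a sum of $\lambda$ independent random signs, and let $\mathcal T_j$ be the Chebyshev polynomials. Then $x^\lambda=\mathbb E\,\mathcal T_{|Z|}(x)$, and $\mathbb P(|Z|>\ell)\leq2\e^{-\ell^2/(2\lambda)}\leq2\e^{-3p}$. On $[0,1]$ we have $|\mathcal T_j|\leq1$ and $|\mathcal T_j'|\leq j^2$, and the moduli of the coefficients of $\mathcal T_j$ sum to at most $3^j$. Drop the terms with $|Z|>\ell$, add $\e^{-p}$ and substitute $x=\e^{t-2T_1}$. This gives numbers $q_j$ with $\sum_{j=0}^\ell|q_j|\leq4^\ell$ and
\[
\Big\|\sum_{j=0}^\ell q_j\e^{j\cdot}-\e^{\lambda(\cdot-2T_1)}-\e^{-p}\Big\|_{C^1[0,2T_1]}\leq2(1+\lambda^2)\e^{-3p}\leq\tfrac12\e^{-2p}.
\]
Let $d_j$ have Laplace transform $\frac1{s-j}\prod_{\mu\in F}\frac{j+\mu}{s+\mu}$. Partial fractions give
\[
d_j(t)=\e^{jt}-\sum_{\mu\in F}\gamma_{j\mu}\e^{-\mu t},\qquad\gamma_{j\mu}=\prod_{\mu'\neq\mu}\frac{j+\mu'}{\mu'-\mu}.
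\]
On the other hand, $d_j$ is the convolution of $\e^{jt}$ with all the functions $(j+\mu)\e^{-\mu t}$, and $d_j'-jd_j$ is the convolution of the latter alone. Multiply by $\e^{-2\ell t}$ and apply Young's inequality. We take the supremum norm of the factor $\e^{jt}$ in the first case and of the factor with $\mu=\min F$ in the second. This yields
\[
\|d_j\|_{C^1[0,2T_1]}\leq(1+4\ell)\,\e^{4\ell T_1}\prod_{\mu\in F}\frac{j+\mu}{2\ell+\mu}\leq5\ell\,\e^{-8\ell}.
\]
Since $4^\ell\,5\ell\,\e^{-8\ell}\leq\frac12\e^{-2\ell}\leq\frac12\e^{-2p}$, the choice $g_\mu=\sum_jq_j\gamma_{j\mu}$ gives (\ref{approx}). If $F$ has $n+1$ points that are at least $\gamma$ apart, then
\[
\sum_{\mu\in F}|\gamma_{j\mu}|\leq\sum_{k=0}^n\frac{(\ell+Y)^n}{\gamma^n\,k!\,(n-k)!}=\frac1{n!}\Big(\frac{2(\ell+Y)}\gamma\Big)^n\leq\e^{2(\ell+Y)/\gamma}.\qedhere
\]
\end{proof}

\end{document}
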